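# Branching Monte Carlo methods for improper target distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ratio estimators of integrals with respect to an improper distribution π are consistent when computed from a recurrent Markov chain, but many samplers are transient. We take any irreducible kernel with σ-finite invariant measure π whose time reversal can also be simulated, and run it along a critical branching tree drawn independently of the states. For a suitable offspring distribution, which always exists, the unweighted ratio estimator with a nonnegative denominator converges from almost every starting point. Its limit is correct for all integrable functions if and only if the reversed kernel has no nonconstant bounded harmonic function. For reversible kernels, this condition is necessary for every stationary scheme that chooses its steps independently of the states. We give an exact criterion for how much branching is needed, and a volume growth test with sharp exponent for reversible kernels whose steps have enough moments. Restarting the tree on a set of finite positive measure removes the condition on harmonic functions.

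**AMS subject classifications:** Primary 65C05, 60J80; secondary 37A40, 60J50.

**Keywords and phrases:** Branching process, improper posterior, Liouville property, MCMC, ratio limit theorem, regenerative sequence, transience.

## 1. Introduction

Let π be a σ-finite measure on a space $S$, and write $\pi(f)=\int_S f\,d\pi$. Suppose that we can simulate a Markov kernel $P$ that leaves π invariant. We wish to estimate $\pi(f)/\pi(g)$, for integrable $f$ and $g$, by

$$\hat R_n=\frac{\sum_{j=0}^n f(X_j)}{\sum_{j=0}^n g(X_j)}. \tag{1.1}$$

When π is proper and $g\equiv1$, this is ordinary Markov chain Monte Carlo (MCMC). When $\pi(S)=\infty$, Athreya and Roy [3] showed that time averages of integrable functions along a regenerative sequence tend to zero, whereas (1.1) remains consistent; see also [22]. Later work treats the error of such estimators [4, 11] and its bootstrap approximation [13].

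All of this theory requires recurrence. For an irreducible chain with a proper target, recurrence is automatic. For an improper target it is a severe restriction. The random walk on $\mathbb R^d$ used in [3] is transient for $d\ge3$, and the Gibbs sampler of [9] becomes transient after an arbitrarily small change of its target (Section 4). Along a transient chain both sums in (1.1) stay bounded, so a longer run does not help.

This raises the question of whether recurrence is a requirement on the sampler, or only on the practice of running it along a single path. In this paper we show that it is the latter. We let each simulated point have a random number of successors, with mean one. When the resulting family dies out, we take one step of the time-reversed sampler from its oldest ancestor and continue. No weights or additional acceptance steps are used. Our results hold for irreducible kernels and almost every starting point.

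1. For every kernel there is an offspring distribution for which (1.1) converges for all integrable $f$ and $g\ge0$ with $\pi(g)>0$ (Theorems 1 and 3).
2. The limit is correct for all $f,g$ exactly when the reversed kernel has the *Liouville property* (Corollary 1). For reversible kernels, no stationary scheme that ignores the states works under a weaker condition (Theorem 2).
3. If the tree is restarted at visits to a set of finite positive measure, the Liouville property is not needed (Theorem 4). Under minorization and polynomial growth conditions, the error is $n^{-1/2}$ up to logarithms for bounded functions supported on that set.

Several ingredients are known. The tree is a form of Kallenberg's backward tree [17], and related series criteria occur in the equilibrium theory of branching systems [21]. Its shift invariance is due to Le Gall and Lin [19]. Recurrence of walks indexed by such trees has been studied on $\mathbb Z^d$ [6, 19] and among random conductances [20]. Besag and Clifford [7] ran a chain backward and then forward to construct exact tests. The role of the Liouville property parallels Kaimanovich's theorem on horocycle flows [15]. For proper targets, weighted splitting has been used to reduce variance [23]. To our knowledge, the ratio theorem below and its converse are new.

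Section 2 contains the algorithm and the convergence results, and Section 3 treats the choice of offspring distribution. Examples are in Section 4. Section 5 presents the restarted algorithm, and Section 6 has concluding remarks. Proofs are collected in the appendices.

## 2. Convergence results for branching sequences

Throughout, $S$ is a standard Borel space, π is nonzero and σ-finite, and $P,P^*$ are Markov kernels with

$$\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx). \tag{2.1}$$

For a Metropolis–Hastings kernel $P^*=P$. For a deterministic scan Gibbs sampler, $P^*$ makes the same updates in the opposite order.

Put $G=\sum_{k\ge1}P^k$. We assume throughout that $P$ is *irreducible*: if $\pi(A)>0$, then $G(x,A)>0$ for π-almost every $x$. By (2.1), $P^*$ is then irreducible too. "Almost surely" (a.s.) means with probability one from π-almost every starting point.

**Definition 1.** An *offspring distribution* is a distribution $p$ on $\{0,1,\dots\}$ with mean one and $p_0>0$. Its tail sums $q_j=\sum_{i>j}p_i$, $j\ge0$, form a probability distribution $q$. We write ξ for a random variable with distribution $q$.

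Every nonincreasing probability sequence $q$ with $q_0<1$ arises in this way, by taking $p_j=q_{j-1}-q_j$ with $q_{-1}=1$.

---

**Algorithm I:**

Set $X_0=Y_0=x$ and $k=0$. Draw $\nu_0\sim p$ and put $\nu_0$ copies of $X_0$ on a stack. For $n=1,2,\dots$:

1. While the stack is empty, increase $k$ by one, draw $Y_k\sim P^*(Y_{k-1},\cdot)$ and $\xi_k\sim q$, and put $\xi_k$ copies of $Y_k$ on the stack.
2. Remove the top item $y$ and draw $X_n\sim P(y,\cdot)$.
3. Draw $\nu_n\sim p$ and put $\nu_n$ copies of $X_n$ on top of the stack.

Compute (1.1) from $X_0,\dots,X_n$.

---

All counts are drawn independently, and we set $\xi_0=\nu_0$. A nondegenerate critical branching process dies out, so $Y=\{Y_k\}_{k\ge0}$ is an infinite $P^*$-chain. We call it the *spine*. Critical trees have infinite mean size, so $n$ outputs use only $o(n)$ reversed steps.

**Definition 2.** A sampling scheme is *consistent* if $\hat R_n\to\pi(f)/\pi(g)$ a.s. for each pair $f,g\in L^1(\pi)$ with $\pi(g)\ne0$.

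**Definition 3.** A function $h$ is *harmonic* if $P^*h=h$ π-almost everywhere. The kernel $P^*$ is *Liouville* if every bounded harmonic function is almost everywhere constant.

Since $(h\pi)P=(P^*h)\pi$, the Liouville property says that π cannot be split into two $P$-invariant measures other than multiples of itself. It therefore holds whenever the invariant measure is unique up to scale, and in particular when $P$ is Harris recurrent.

To describe the limit in general, fix a function $w>0$ with $\pi(w)=1$. The algorithm does not use $w$. Let $\Pr_w$ and $E_w$ refer to the initial distribution $w\pi$, and let $\mathcal J$ be the σ-field of shift-invariant events of the spine. Define

$$\Pi(f)=E_w\big[(f/w)(Y_0)\mid\mathcal J\big],\qquad f\in L^1(\pi). \tag{2.2}$$

Thus $E_w\Pi(f)=\pi(f)$.

**Theorem 1.** *Let $\{X_n\}$ be generated by Algorithm I with any offspring distribution. Let $f,g\in L^1(\pi)$, with $g\ge0$ and $\pi(g)>0$.*

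*(i) Up to null sets, the event $\mathcal C=\{\sum_n g(X_n)=\infty\}$ belongs to $\mathcal J$ and does not depend on $g$. With the convention $0\cdot\infty=0$,*

$$\mathcal C=\Big\{\sum_{k\ge0}\xi_k\,Gg(Y_k)=\infty\Big\}\quad a.s. \tag{2.3}$$

*(ii) We have $\Pi(g)>0$ a.s., and $\hat R_n\to\Pi(f)/\Pi(g)$ a.s. on $\mathcal C$.*

We call $p$ *adequate* if $\mathcal C$ occurs a.s.

**Corollary 1.** *(i) Algorithm I is consistent if and only if $p$ is adequate and $P^*$ is Liouville.*

*(ii) Let $p$ be adequate, and let $f,g$ be as in Theorem 1. If the limit of $\hat R_n$ is nonrandom for each starting point in a set of positive measure, then it equals $\pi(f)/\pi(g)$ a.s.*

By (ii), a wrong limit is necessarily a random one. Independent runs from the same point then disagree with positive probability.

The next theorem shows that the Liouville condition is not an artifact of our tree.

**Theorem 2.** *Let $P=P^*$. Let $\{X_n\}$ be any process, with law $\Pr_x$ when $X_0=x$, such that*

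*(a) it is stationary under the measure $\int\pi(dx)\Pr_x$, and*

*(b) under $\Pr_x$, the law of $X_n$ is $\sum_{k\ge0}a_{nk}P^k(x,\cdot)$, where the probability weights $a_{nk}$ do not depend on $x$.*

*If this scheme is consistent, then $P$ is Liouville.*

Condition (b) holds whenever the sampler is run along a tree chosen independently of the states. Both the ordinary chain and Algorithm I satisfy (a) and (b).

**Remark 1.** The kernel $P$ alone need not determine the target. The walk with $N(\mu,1)$ steps, $\mu\ne0$, preserves both $dy$ and $e^{2\mu y}dy$, and it is $P^*$ that tells them apart. Pooling the endpoints of many independent forward runs recovers neither measure. Indeed, the density of $P^n(x,\cdot)$ is proportional to $\exp\{\mu y-(y-x)^2/(2n)\}$, which tends to $e^{\mu y}$.

## 3. Choice of the offspring distribution

In this section we verify (2.3) from bounds on the mass of the target. Let $p^\circ$ be the offspring distribution determined by

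$$\Pr(\xi\ge j)=1/\log\log(j+e^e),\qquad j\ge0. \tag{3.1}$$

The right side is convex in $j$, so the corresponding $q$ is nonincreasing.

**Theorem 3.** *(i) For every $P$ and π there is an adequate offspring distribution.*

*(ii) Suppose that there are sets $B_k$ with $\pi(B_k)\le\exp(k^k)$ for large $k$, such that $\Pr_x(Y_k\in B_k\text{ eventually})=1$ for all $x$ in a set of positive measure. Then $p^\circ$ is adequate.*

*(iii) Let $P=P^*$, $0<\beta\le1$ and $D=2+2/\beta$. Suppose that a measurable function $\rho:S\to[0,\infty)$ satisfies*

$$\pi(\rho\le r)=O(r^D)\ \text{ as }r\to\infty,\qquad \sup_x\int|\rho(y)-\rho(x)|^D\,P(x,dy)<\infty. \tag{3.2}$$

*If $\beta=1$, every offspring distribution is adequate. If $\beta<1$, then $p$ is adequate whenever $\Pr(\xi\ge j)\ge cj^{-\beta}$ for some $c>0$ and all $j\ge1$.*

Combining Corollary 1 with Theorems 2 and 3(i) gives the main conclusion.

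**Corollary 2.** *Algorithm I is consistent for some offspring distribution if and only if $P^*$ is Liouville. When $P=P^*$, this is also equivalent to the existence of a consistent scheme satisfying (a) and (b) of Theorem 2.*

**Remark 2.** Take $\beta=1$ in Theorem 3(iii). The walk indexed by our tree is then recurrent on every connected network whose total conductance within distance $r$ of a vertex is $O(r^4)$. By the ergodic theorem, this includes all positive stationary nearest-neighbor conductances with finite mean on $\mathbb Z^d$, $d\le4$. The approach of [20] uses estimates of the Green function, and none is needed here.

## 4. Examples

### 4.1. Random walks

Let π be Lebesgue measure on $\mathbb R^d$, and let $P$ be an irreducible random walk whose steps have a density. By the Choquet–Deny theorem [12], $P^*$ is Liouville.

For centered uniform or Gaussian steps, Theorem 3(iii) applies with $\rho(x)=|x|$. When $d\le4$, Algorithm I is consistent for every $p$, for instance $p_0=p_2=1/2$. When $d\ge5$, it is consistent if $\Pr(\xi\ge j)\ge cj^{-2/(d-2)}$. The transient stable walks of [3, Remark 4] are covered by Theorem 3(ii), with $B_k=[-e^k,e^k]$.

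The exponent $D$ in Theorem 3(iii) is sharp. Take Gaussian steps and $d>2+2/\beta$. Assume that $\Pr(\xi\ge j)=O(j^{-\beta})$ if $\beta<1$, and that $E\xi<\infty$ if $\beta=1$. Then $E\min(t\xi,1)\le Ct^\beta$. Let $g$ be the uniform density on a ball, so that $Gg(y)\le C(1+|y|)^{2-d}$. If $Y_0$ has density $g$, then

$$\sum_{k\ge1}E\min\{\xi_kGg(Y_k),1\}\le C\int(Gg)^{1+\beta}\,dy<\infty.$$

By (2.3), $p$ is not adequate.

### 4.2. Gibbs samplers

Consider the density $x^{a-1}z^{b-1}e^{-xz}$ on $(0,\infty)^2$, with $a,b>0$. The case $a=b=1$ is the example of [9] studied in [3]. Let $P$ update $x$ and then $z$. Under $P^*$, $\log x$ performs a random walk with drift $\psi(a)-\psi(b)$, where ψ is the digamma function. The sampler is therefore transient whenever $a\ne b$.

A harmonic function depends only on $x$, so $P^*$ is Liouville by [12]. Theorem 3(ii) applies with $B_k=\{|\log x|\le k^2\}$. Hence Algorithm I with $p^\circ$ is consistent for all $a,b>0$.

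The next result needs no group structure.

**Proposition 1.** *Let π have density*

$$\exp\{-V(x)-U(z)-|z-Ax|^2/2\},\qquad (x,z)\in\mathbb R^d\times\mathbb R^m.$$

*Here $A$ has full column rank, and $U,V$ are convex functions with values in $(-\infty,\infty]$, each finite on some nonempty open set. For the Gibbs sampler that updates $x$ and then $z$, Algorithm I with $p^\circ$ is consistent.*

Taking $V=0$, and $U$ equal to zero on an orthant and infinite elsewhere, gives the probit sampler of Albert and Chib [2] with a flat prior. Proposition 1 covers every response vector, including separated data, for which the posterior is improper.

### 4.3. A kernel that is not Liouville

Let ϕ be the standard normal density, and let

$$P(x,dy)=e^{-1/2}\phi(y-x)\frac{\cosh y}{\cosh x}\,dy.$$

This kernel is reversible for $\pi(dx)=\cosh^2x\,dx$. The spine is a mixture of two Gaussian walks with drifts $\pm1$ and weights $e^{\pm x}/(2\cosh x)$. The sign of the drift generates $\mathcal J$. With $p^\circ$, the limit in Theorem 1 is

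$$\int f(x)e^{\pm x}\cosh x\,dx\Big/\int g(x)e^{\pm x}\cosh x\,dx,$$

according to the direction in which the spine escapes. The next section removes this defect.

## 5. Reduction to a regenerative sequence

Theorem 2 concerns schemes that never look at the states. It turns out to be enough to look at membership in one set $K$ with $0<\pi(K)<\infty$.

---

**Algorithm II:**

1. Run Algorithm I from a point of $K$.
2. Whenever an output $X_n$ falls in $K$, discard the stack and the spine. Start Algorithm I afresh from $X_n$, counting this output once.

---

Let $N_n=\sum_{j=0}^nI_K(X_j)$.

**Theorem 4.** *The following statements hold with probability one from almost every starting point in $K$, whether or not $P^*$ is Liouville.*

*(i) If $p$ is adequate, then for each $f\in L^1(\pi)$,*

$$\frac1{N_n}\sum_{j=0}^nf(X_j)\to\frac{\pi(f)}{\pi(K)}.$$

*Hence $\hat R_n\to\pi(f)/\pi(g)$ for each integrable $g$ with $\pi(g)\ne0$. If $K$ is a single state, $\{X_n\}$ is regenerative with occupation measure $\pi/\pi(K)$.*

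*(ii) Suppose that $\sum_{j=1}^{j_0}P^j(x,\cdot)\ge\epsilon\mu(\cdot)$ for all $x\in K$, where $j_0\ge1$, $\epsilon>0$ and μ is a probability measure on $K$. Suppose also that there are sets $B_r$ and positive constants $C,\gamma$ such that, for all integers $r\ge1$,*

$$\pi(B_r)\le Cr^\gamma,\qquad (P^*)^iP^j(x,B_r^c)\le Ce^{-r}\quad(x\in K,\ i+j\le r). \tag{5.1}$$

*Then $p^\circ$ is adequate. With $p^\circ$, for bounded $f,g$ that vanish outside $K$ and satisfy $\pi(g)\ne0$,*

$$\hat R_n-\pi(f)/\pi(g)=O\big(n^{-1/2}(\log n)^{\gamma+3/2}\big).$$

The first step of the general recipe in [3] asks for a regenerative sequence with a given occupation measure. On a countable space, part (i) constructs one from any irreducible kernel preserving that measure, together with its reversal.

The hypotheses of (ii) hold for random walk Metropolis on $\mathbb R^d$ with centered Gaussian or uniform cube proposals, provided the target density is positive, continuous and bounded by a polynomial. One takes $K$ to be a ball and $B_r$ a ball whose radius is a large multiple of $r$. For comparison, a single random walk for Lebesgue measure typically has errors of order $n^{-1/4}$ when $d=1$ and $(\log n)^{-1/2}$ when $d=2$ [4, 11]. It is inconsistent when $d\ge3$.

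## 6. Concluding remarks

For a reversible sampler used through a stationary scheme that ignores the states, the exact condition for consistent ratio estimation is the Liouville property. If the scheme may also recognize one set of finite positive measure, irreducibility and access to the reversed kernel suffice.

The results have limits. We prove no rate for Algorithm I. Very heavy offspring tails slow its spine, so the lighter tails of Theorem 3(iii) should be preferable when they apply. When the sampler can be modified to have a suitable proper target, Algorithm IV of [3] may be more efficient.

Theorem 2 makes no claim about nonstationary schemes. For example, many independent runs can exploit Avez's ratio limit theorem on amenable groups [5], some of which carry symmetric walks that are not Liouville [16].

## Appendix A: Results on invariant measures

We use three classical facts; see [18, Chapter 3] and [1, Sections 1.5 and 2.2]. Let μ be σ-finite.

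**(E1)** For a positive contraction $U$ of $L^1(\mu)$ there is a set, its conservative part, with the following property. For every integrable $u\ge0$, the sum $\sum_{n\ge0}U^nu$ is a.e. finite off this set, and is a.e. either $0$ or $\infty$ on it.

**(E2)** Let $T$ preserve μ, and let $u,v$ be integrable with $v>0$. On $\mathcal C=\{\sum_nv\circ T^n=\infty\}$, the ratio $\sum_{j\le n}u\circ T^j/\sum_{j\le n}v\circ T^j$ converges a.e. Its limit $L$ satisfies $\int_{\mathcal C}HLv\,d\mu=\int_{\mathcal C}Hu\,d\mu$ for all bounded $T$-invariant $H$.

**(E3)** If $\mathcal C$ has full measure in (E2), the first return map to a set of finite positive measure preserves the restriction of μ to that set.

For $A\in\mathcal J$, the function $h_A(x)=\Pr_x(A)$ is harmonic, and $h_A(Y_k)\to I_A$ a.s. by martingale convergence. Conversely, a bounded harmonic $h$ satisfies $h(x)=E_xH$ a.e., where $H=\limsup_kh(Y_k)$ is $\mathcal J$-measurable. Thus $P^*$ is Liouville if and only if $\mathcal J$ is trivial under $\Pr_w$. Since $h_A=(P^*)^kh_A$ for all $k$, irreducibility also gives

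$$h_A=0\text{ on a set of positive measure}\ \Longrightarrow\ \Pr\nolimits_w(A)=0. \tag{A.1}$$

Imagine that the spine and its counts are generated in advance. Let $W_n=((y_k,c_k))_{k\ge0}$ list $y_0=X_n$ and its successive ancestors $y_1,y_2,\dots$, continuing along the spine. Here $c_k$ is the number of unused copies of $y_k$ just after $\nu_n$ is drawn. In particular, $W_0=((Y_k,\xi_k))_{k\ge0}$.

The sequence $\{W_n\}$ is a Markov chain. With $J=\min\{k:c_k\ge1\}$, its next state is

$$\big((y',\nu),\,(y_J,c_J-1),\,(y_{J+1},c_{J+1}),\dots\big),\qquad y'\sim P(y_J,\cdot),\quad\nu\sim p. \tag{A.2}$$

Let $m$ be the σ-finite law of $W_0$ when $Y_0$ has law π. The tree part of the next lemma is due to [19].

**Lemma 1.** *The measure $m$ is invariant for $\{W_n\}$.*

*Proof.* The measure $m$ is the product of the stationary $P^*$ path measure for the $y$'s and $p\otimes q\otimes q\otimes\cdots$ for the $c$'s. Since $1-q_0=p_0$,

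$$\Pr(c_J-1=j)=p_{j+1}+p_0\sum_{l\ge0}q_0^{\,l}q_{j+1}=p_{j+1}+q_{j+1}=q_j.$$

Given $J$ and $c_J$, the later counts are iid with law $q$. So the new counts have the original law. For every fixed count sequence, (2.1) shows that $(y',y_J,y_{J+1},\dots)$ has the stationary $P^*$ path measure. ∎

Consequently the time shift $T$ of $\{W_n\}$ preserves $M=\int\pi(dx)\Pr_x$. Note that $d\Pr_w=w(X_0)\,dM$.

**Lemma 2.** *If a scheme is consistent and is stationary under $\int\pi(dx)\Pr_x$, then $\sum_nw(X_n)=\infty$ a.s.*

*Proof.* If π is finite, this follows from Poincaré recurrence. Otherwise choose $A$ with $0<\pi(wI_A)<1$, and put $\varphi=w\{I_A-\pi(wI_A)\}$. Then $|\varphi|\le w$ and $\pi(\varphi)=0$.

On $\{\sum_nw(X_n)<\infty\}$, consistency forces $\sum_{n\ge0}\varphi(X_n)=0$. By stationarity it also forces $\sum_{n\ge1}\varphi(X_n)=0$. Since φ never vanishes, this event is null. ∎

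## Appendix B: Proof of results

**Proof of Theorem 1.** First let $\mathcal C=\{\sum_nw(X_n)=\infty\}$. Let $L$ be the upper limit of $\sum_{j\le n}f(X_j)/\sum_{j\le n}w(X_j)$ on $\mathcal C$, and zero elsewhere. Neither $I_{\mathcal C}$ nor $L$ changes when finitely many initial outputs are deleted.

The output is a concatenation of finite, possibly empty, blocks. Block $k\ge1$ consists of the descendants of the $\xi_k$ copies of $Y_k$. Given $Y$, these blocks are independent, and block $k$ has law $\kappa(Y_k,\cdot)$ for one fixed kernel κ. By Kolmogorov's zero-one law, $I_{\mathcal C}$ and $L$ are a.s. functions of $Y$. Deleting a block does not change them, so these functions are shift invariant. Thus both are $\mathcal J$-measurable, up to null sets.

By (A.2), the ancestral lines in $W_0$ and $W_1$ agree after finitely many initial terms are deleted from each. Hence every $A\in\mathcal J$ is $T$-invariant. By Lemma 1 and (E2), the ratio converges on $\mathcal C$, and

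$$E_w[I_{A\cap\mathcal C}L]=\int_{A\cap\mathcal C}f(X_0)\,dM=E_w[I_{A\cap\mathcal C}\Pi(f)],\qquad A\in\mathcal J.$$

Therefore $L=\Pi(f)$ on $\mathcal C$.

For $A=\{\Pi(g)=0\}$ we have $\pi(gh_A)=E_w[I_A\Pi(g)]=0$, so $A$ is null by (A.1). Dividing the limits for $f$ and $g$ proves (ii). It also shows that $\sum_ng(X_n)=\infty$ on $\mathcal C$. Off $\mathcal C$ this sum is finite by (E1). So $\mathcal C$ does not depend on $g$.

It remains to prove (2.3). Let $\mathcal P$ be the transition operator of $\{W_n\}$. By Lemma 1 it is a positive contraction of $L^1(m)$. One stacked copy of $y$ has mean occupation measure $P^j(y,\cdot)$ in generation $j\ge1$. Regarding $g$ as a function of $y_0$, we get

$$\sum_{n\ge0}\mathcal P^ng(W_0)=E\Big[\sum_{n\ge0}g(X_n)\,\Big|\,W_0\Big]=g(Y_0)+\sum_{k\ge0}\xi_kGg(Y_k). \tag{B.1}$$

The event $\mathcal C$ is determined by $W_0$, so (B.1) is infinite on $\mathcal C$. Off $\mathcal C$, almost every value of $W_0$ lies in one of the sets

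$$F_r=\Big\{\omega:\ w(y_0)\ge1/r,\ \ \Pr\Big(\sum_nw(X_n)\le r\,\Big|\,W_0=\omega\Big)\ge\tfrac12\Big\},\qquad r=1,2,\dots$$

We have $m(F_r)\le r$. From any point of $F_r$, the chain visits $F_r$ at most $r^2$ times with probability at least $1/2$. The strong Markov property gives $1\le\sum_n\mathcal P^nI_{F_r}\le2r^2$ on $F_r$. By (E1), $F_r$ lies outside the conservative part of $\mathcal P$, up to a null set. Hence (B.1) is finite a.e. on $F_r$. ∎

**Proof of Corollary 1.** If $P^*$ is Liouville, then $\Pi(f)=\pi(f)$. If $p$ is also adequate, apply Theorem 1 to the pairs $(f,w)$ and $(g,w)$ and divide. This gives consistency.

Conversely, consistency implies adequacy by Lemmas 1 and 2. Theorem 1 then gives $\Pi(f)=\pi(f)$ for each integrable $f$. For bounded harmonic $h$, with $H$ as in Appendix A,

$$\pi(fh)=E_w[\Pi(f)H]=\pi(f)\pi(wh).$$

Since $f$ is arbitrary, $h$ is constant. This proves (i).

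For (ii), put $L=\Pi(f)/\Pi(g)$ and fix a rational $r$. One of the events $\{L>r\}$ and $\{L\le r\}$ has probability zero from a set of starting points of positive measure. That event is null by (A.1). Thus $L$ is a.s. a constant $c$. Taking expectations in $\Pi(f)=c\,\Pi(g)$ gives $c=\pi(f)/\pi(g)$. ∎

**Proof of Theorem 2.** Work on the path space of $\{X_n\}$, with shift $T$ and invariant measure $M=\int\pi(dx)\Pr_x$. Let $h$ be bounded and harmonic. Let $H$ be a weak* cluster point in $L^\infty(M)$ of $H_N=N^{-1}\sum_{n<N}h(X_n)$.

Composition with $T$ is weak* continuous, and $\|H_N\circ T-H_N\|_\infty\to0$. Hence $H$ is $T$-invariant. By (b), $\int f(X_0)H_N\,dM=\pi(fh)$ for every integrable $f$, so the same identity holds for $H$. Lemma 2, (E2) and consistency now yield

$$\pi(fh)=\int f(X_0)H\,dM=\pi(f)\int w(X_0)H\,dM=\pi(f)\pi(wh).$$

Thus $h$ is constant. ∎

**Proof of Theorem 3(i) and (ii).** Let $B_k$ have finite measure, and let $t_k\ge k^2\pi(B_k)$ be increasing positive integers. Under $\Pr_w$, the density of $Y_k$ with respect to π is $P^kw$. Therefore

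$$\Pr\nolimits_w\big(Y_k\in B_k,\ P^kw(Y_k)<1/t_k\big)\le\pi(B_k)/t_k\le k^{-2}.$$

By the first Borel–Cantelli lemma, $Gw(Y_k)\ge1/t_k$ for all large $k$, a.s. on $\{Y_k\in B_k\text{ eventually}\}$. Suppose that

$$\sum_k\Pr(\xi\ge t_k)=\infty. \tag{B.2}$$

Then $\xi_k\ge t_k$ infinitely often. By (2.3), $\mathcal C$ occurs a.s. on $\{Y_k\in B_k\text{ eventually}\}$.

For (i), use σ-finiteness to choose $B_k$ with $\Pr_w(Y_k\notin B_k)\le k^{-2}$. Let $q$ be the mixture of the uniform distributions on $\{0,\dots,2t_k-1\}$ with weights $1/\{k(k+1)\}$. It is nonincreasing, $q_0\le1/2$, and $\Pr(\xi\ge t_k)\ge1/(2k)$. So (B.2) holds.

For (ii), take $t_k=\lceil k^2\exp(k^k)\rceil$ for large $k$. By (3.1), $\Pr(\xi\ge t_k)\ge1/(2k\log k)$ for large $k$, which gives (B.2). Thus $\mathcal C^c$ has probability zero from a set of starting points of positive measure, and (A.1) finishes the proof. ∎

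**Proof of Theorem 3(iii).** If $Gw=\infty$ a.e., the claim follows from (2.3). Otherwise $F=\{w\ge1/r,\ w+Gw\le r\}$ has finite positive measure for some $r$. We have $\sum_{k\ge0}P^kI_F\le r^2$ on $F$, and hence everywhere, by conditioning on the first entrance to $F$. Put

$$g=r^{-2}I_F,\qquad v=g+Gg\le1.$$

The spine visits $F$ finitely often, so $Gg(Y_k)=v(Y_k)$ eventually.

Independent nonnegative variables $\eta_k$ have a.s. infinite sum when $\sum_kE\min(\eta_k,1)=\infty$. The assumptions on $p$ give $E\min(t\xi,1)\ge c't^\beta$ for $0\le t\le1$. Conditioning on $Y$ in (2.3), it therefore suffices to prove that

$$\sum_kv(Y_k)^\beta=\infty\quad\text{a.s.} \tag{B.3}$$

Suppose that (B.3) fails. By (A.1), the function $u_1(x)=E_x\exp\{-\sum_{k\ge0}v(Y_k)^\beta\}$ is positive a.e. It satisfies

$$Pu_1=e^{v^\beta}u_1\ge u_1+v^\beta u_1.$$

Choose $\epsilon>0$ so that $u=(u_1-\epsilon)_+$ has $\pi(ug)>0$, and put $A=\{u>0\}$. By Jensen's inequality, $Pu\ge u$ and $P(u^2)\ge u^2$. Write $Q(dx,dy)=\pi(dx)P(x,dy)$, which is symmetric, and $\nabla u=u(y)-u(x)$.

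*Step 1: three integral bounds.* If $0\le\psi\le1$ and $P\psi\ge\psi$, then reversibility and telescoping give

$$\pi\big(v(P\psi-\psi)\big)=\sum_{k\ge0}\pi\big(g\,P^k(P\psi-\psi)\big)\le\pi(g).$$

Apply this to $u_1$ and to $u^2$. Since $Pu\ge u$, we have $\int|\nabla u|^2P(x,dy)\le P(u^2)(x)-u(x)^2$. Hence

$$\int_Av^{1+\beta}\,d\pi\le\pi(g)/\epsilon,\qquad\int v(x)|\nabla u|^2\,dQ\le\pi(g). \tag{B.4}$$

Next let $0<a<1$ and $0<\delta<1$. The function $v_\delta=\sum_{k\ge0}\delta^kP^kg$ is integrable, and $v_\delta-Pv_\delta\le g$. So

$$\int\nabla v_\delta\,\nabla(v_\delta^a)\,dQ=2\pi\big(v_\delta^a(v_\delta-Pv_\delta)\big)\le2\pi(g).$$

Let $\delta\uparrow1$, and put $\bar v=\max\{v(x),v(y)\}$. Fatou's lemma and the concavity of $t\mapsto t^a$ give

$$\int|\nabla v|^2\,\bar v^{\,a-1}\,dQ\le2\pi(g)/a. \tag{B.5}$$

*Step 2: a flux inequality.* The antisymmetric function $\Phi(x,y)=v(x)u(y)-v(y)u(x)$ satisfies

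$$\int\Phi(x,y)P(x,dy)=(vPu-uPv)(x)\ge u(x)g(x).$$

When $u(x)\ge u(y)$, the identity $\Phi=v(x)\nabla u-u(y)\nabla v$ gives

$$|\Phi|\le I_A(x)v(x)|\nabla u|+I_A(x)I_A(y)|\nabla v|.$$

Let $0\le\varphi\le1$ vanish outside a set of finite measure, and put

$$\mathcal E=\int I_A(x)v(x)^{1-a}|\nabla\varphi|^2\,dQ.$$

By symmetry, the Cauchy–Schwarz inequality, (B.4), (B.5) and $v\le1$,

$$\begin{aligned}\pi(\varphi ug)&\le\tfrac12\int|\nabla\varphi||\Phi|\,dQ\\&\le\int I_A(x)v(x)|\nabla u||\nabla\varphi|\,dQ+\int_{A\times A}|\nabla v||\nabla\varphi|\,dQ\\&\le\{\pi(g)\mathcal E\}^{1/2}+2\{\pi(g)\mathcal E/a\}^{1/2}.\end{aligned} \tag{B.6}$$

*Step 3: the cutoff.* We pair a logarithmic cutoff with a small exponent, a device of Grigor'yan and Sun [14]. Take $a=1/n$. Let φ equal $1$ on $\{\rho\le e^n\}$, equal $0$ on $\{\rho\ge e^{2n}\}$, and equal $2-(\log\rho)/n$ in between.

Put $s=2(1+\beta)/(\beta+a)$, so that $0\le D-s=O(1/n)$. Hölder's inequality and (B.4) give

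$$\mathcal E\le\Big(\int_Av^{1+\beta}d\pi\Big)^{\frac{1-a}{1+\beta}}\Big(\int|\nabla\varphi|^s\,dQ\Big)^{2/s}\le C\Big(\int|\nabla\varphi|^s\,dQ\Big)^{2/s}.$$

For $\rho(x)\le\rho(y)$,

$$|\nabla\varphi|\le I\{\rho(x)\le e^{2n}\}\,\frac{\rho(y)-\rho(x)}{n\max\{\rho(x),e^n\}}.$$

Symmetry and (3.2) therefore imply

$$\int|\nabla\varphi|^s\,dQ\le Cn^{-s}\sum_{i=n}^{2n}e^{i(D-s)}\le C'n^{1-s}.$$

Thus $\mathcal E/a\le C''n^{2/s-1}$, which tends to zero because $s\to D\ge4$. The left side of (B.6) tends to $\pi(ug)>0$. This contradiction proves (B.3). ∎

**Proof of Theorem 4.** (i) Write $\pi_K=\pi(\cdot\cap K)/\pi(K)$, and let $\Pr_K$ and $E_K$ refer to this initial distribution.

First consider Algorithm I, and let τ be its first return time to $K$. By (E3), $X_\tau\sim\pi_K$ under $\Pr_K$. For integrable $f\ge0$, apply Birkhoff's theorem for the first return map to $\sum_{j<\tau}f(X_j)$. By Theorem 1 the limit is $\Pi(f)/\Pi(I_K)$. Integrating it gives

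$$\pi(K)\,E_K\sum_{j<\tau}f(X_j)=E_w\Big[\frac{I_K(Y_0)}{w(Y_0)}\,\frac{\Pi(f)}{\Pi(I_K)}\Big]=E_w\Pi(f)=\pi(f). \tag{B.7}$$

Algorithm II concatenates such excursions. Its successive states $Z_0,Z_1,\dots$ in $K$ form a Markov chain, with kernel Γ say, and $\pi_K$ is invariant for Γ. We restrict Γ to an absorbing set of full measure on which all return times are a.s. finite.

The event $\{\nu_0,\dots,\nu_{j-1}\ge1\}$ has probability $(1-p_0)^j$. Conditionally on it, $X_0,\dots,X_j$ is a $P$-chain. Therefore

$$\sum_{l=1}^j\Gamma^l(x,A)\ge(1-p_0)^jP^j(x,A),\qquad A\subset K. \tag{B.8}$$

So Γ is irreducible, and hence ergodic.

The excursions form a stationary sequence under $\Pr_K$. This sequence is also ergodic: the probability of an invariant event given $Z_0$ is a bounded Γ-harmonic function, hence a constant, and martingale convergence forces the constant to be $0$ or $1$. Birkhoff's theorem and (B.7) give the asserted limit at the ends of excursions. Monotonicity extends it to all $n$ when $f\ge0$, and linearity handles general $f$. If $K$ is a single state, the excursions are iid, and (B.7) identifies their occupation measure.

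(ii) Adequacy follows from (5.1), the Borel–Cantelli lemma and Theorem 3(ii).

Put $\varphi=f-\{\pi(f)/\pi(g)\}g$, so that $\pi_K(\varphi)=0$. By (B.8), $\bar\Gamma=j_0^{-1}\sum_{l=1}^{j_0}\Gamma^l$ satisfies a Doeblin minorization. Hence $\sum_{i\ge0}\bar\Gamma^i\varphi$ converges uniformly. Since $I-\bar\Gamma$ is $I-\Gamma$ times a polynomial in Γ, we have $\varphi=u-\Gamma u$ for a bounded $u$. Thus $\sum_{l<N}\varphi(Z_l)$ differs by a bounded amount from a martingale with bounded increments. Azuma's inequality, the Borel–Cantelli lemma and part (i) give

$$\hat R_n-\pi(f)/\pi(g)=O\big(\sqrt{(\log N_n)/N_n}\big)\quad\text{a.s.} \tag{B.9}$$

To bound $N_n$, return to Algorithm I and take $r=2\lceil(\log n)^2\rceil$. By Lemma 3 in Appendix C, (3.1) and (5.1), we have $\Pr_K(X_j\notin B_r)\le C/n$ for all $j<n$. Then (B.7) gives

$$E_K\min(\tau,n)\le\frac{\pi(B_r)}{\pi(K)}+\sum_{j<n}\Pr\nolimits_K(X_j\notin B_r)\le C(\log n)^{2\gamma}.$$

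Let $T_N$ be the total length of the first $N$ excursions of Algorithm II. By stationarity and Markov's inequality,

$$\Pr\nolimits_K(T_N\ge n)\le N\,E_K\min(\tau,n)/n.$$

These bounds are summable along $n=2^i$, $N=\lfloor2^i/i^{2\gamma+2}\rfloor$. Hence $N_n\ge cn/(\log n)^{2\gamma+2}$ eventually, a.s. Substituting in (B.9) completes the proof. ∎

## Appendix C: Some technical results

In Algorithm I, the path in the tree from output $0$ to output $j$ consists of $d_j$ reversed steps followed by $u_j$ forward steps. These numbers depend only on the counts. Given the counts, $X_j$ has law $(P^*)^{d_j}P^{u_j}(x,\cdot)$.

**Lemma 3.** *For $j<n$ and $l\ge1$, $\Pr(d_j+u_j>2l)\le2\exp\{-l\Pr(\xi\ge n)\}$.*

*Proof.* If $d_j>l$, then $\xi_1,\dots,\xi_l<n$. This has probability at most $\exp\{-l\Pr(\xi\ge n)\}$.

If $u_j>l$, then at least $l$ earlier outputs are ancestors of output $j$. Output $i<j$ is an ancestor exactly when $\sum_{k=i}^t(\nu_k-1)\ge0$ for all $i\le t<j$. Reading the increments backward, these ancestors correspond to the weak ascending ladder epochs, up to time $j$, of a random walk $\{\zeta_t\}$ with steps distributed as $\nu_0-1$.

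Let $\sigma=\min\{t\ge1:\zeta_t\ge0\}$. The walk has mean zero and descends by at most one per step, so it hits every negative integer. Reversing the first $t$ increments shows that, for integers $b\ge0$,

$$\sum_{t\ge0}\Pr(\sigma>t,\ \zeta_t=-b)=\sum_{t\ge0}\Pr(\zeta\text{ first hits }-b\text{ at time }t)=1.$$

Hence $\Pr(\zeta_{\sigma-1}=-b)=\Pr(\nu_0-1\ge b)=q_b$. Since $\sigma-1\ge-\zeta_{\sigma-1}$, we obtain $\Pr(\sigma>n)\ge\Pr(\xi\ge n)$. The gaps between ladder epochs are iid, so $\Pr(u_j>l)\le\{1-\Pr(\xi\ge n)\}^l$. ∎

**Proof of Proposition 1.** The argument is a discrete form of the Bakry–Émery gradient estimate. Related estimates for proper targets appear in [10].

After a linear change of $x$, assume $A^{\mathsf T}A=I$. Let $Q_1u(x)=E[u(z)\mid x]$ and $Q_2u(z)=E[u(x)\mid z]$. The conditional densities are proportional to

$$e^{-U(z)-|z|^2/2+z\cdot Ax}\qquad\text{and}\qquad e^{-V(x)-|x|^2/2+z\cdot Ax}.$$

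They are well defined for every value of the conditioning variable. The joint density is positive on a product set, so the sampler is irreducible.

The Brascamp–Lieb inequality [8] states that a density of this form satisfies $\operatorname{Var}(u)\le E|\nabla u|^2$ for smooth Lipschitz $u$, where ∇ now denotes the ordinary gradient. In particular, both conditional covariance matrices are at most $I$. For bounded $u$, the function $Q_1u$ is smooth and $\nabla Q_1u=A^{\mathsf T}\operatorname{Cov}(z,u(z)\mid x)$. A similar formula holds for $Q_2$. Therefore

$$|\nabla Q_iu|^2\le Q_i(u^2)-(Q_iu)^2\le Q_i|\nabla u|^2,\qquad i=1,2, \tag{C.1}$$

where the second inequality requires $u$ to be smooth and Lipschitz.

The kernel $P^*$ updates $z$ first. So a bounded harmonic function $h$ depends only on $x$ and satisfies $h=Rh$ a.e., where $R=Q_1Q_2$. Replacing $h$ by $Rh$, we may assume that this holds everywhere and that $h$ is smooth and Lipschitz. By (C.1) and Jensen's inequality,

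$$|\nabla h|^2\le R|\nabla h|^2,\qquad|\nabla h|^2\le R(h^2)-h^2.$$

It follows that

$$n|\nabla h|^2\le\sum_{k<n}R^k\{R(h^2)-h^2\}\le\sup h^2$$

for all $n$. Hence $h$ is constant, and $P^*$ is Liouville.

The covariance bounds also show that both conditional means are 1-Lipschitz. Consequently $\int|x'|R(x,dx')\le|x|+C$. By Markov's inequality and the Borel–Cantelli lemma, the spine eventually satisfies $Y_k\in B_k=\{(x,z):|x|\le k^3\}$.

The marginal density of $x$ is finite and log-concave, so it is at most $e^{C(1+|x|)}$. Thus $\pi(B_k)\le e^{C'k^3}$. Theorem 3(ii) and Corollary 1 complete the proof. ∎
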